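# Simulation-Free Entropic Optimal Transport with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Entropic Optimal Transport (VarEOT) trains unrestricted networks without simulation, but its guarantee is exponential in the inverse regularization $1/\varepsilon$. We construct RelayEOT, a single non-adversarial, simulation-free objective with a polynomial guarantee. It applies to arbitrary distributions on $m$-bit strings with any cost in $[0,C]$ and, up to a histogram error, to bounded continuous data with quadratic cost. The marginal constraint is certified by a chain of auxiliary networks that see only data and independent noise.

Suppose that finite-precision networks of size $w$ predict the next source and target bits of the optimal plan to sufficient inverse-polynomial accuracy. Then the empirical minimizer over all models of size $O(m^3w)$ recovers the plan in KL divergence from a number of unpaired samples polynomial in $m$, $w$ and $C/\varepsilon$. In contrast, every simulation-free rule that sees only dual potentials can need exponentially many samples or evaluations to choose between two candidates. The results are statistical. The objective is non-convex, and we do not analyze its optimization.

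## 1. Introduction

A diffusion model is trained with one loss whose network inputs are data and noise. Solvers for entropic optimal transport (EOT) usually need more: MCMC (Mokrov et al., 2024), an adversary (Gushchin et al., 2023), a sequence of models (Shi et al., 2023), or a family with closed-form integrals (Korotin et al., 2024). Dyachenko et al. (2026) removed these requirements with VarEOT. Their loss, however, averages exponentials of a potential, and the constants in their estimation bound are exponential in $1/\varepsilon$.

Is an exponential cost inherent in simulation-free training of unrestricted networks? We show that it is for dual potentials, and that a different parameterization avoids it. The **main contributions** are:

1. **A certificate for the marginal constraint** (§3.1). For data coded by bits, a bounded simulation-free penalty controls the total variation between a generator's output and the target. Its auxiliary networks minimize the same loss as the generator.
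2. **A solver** (§3.2). RelayEOT adds this penalty to the primal objective. It accepts any bounded cost and samples in one parallel pass.
3. **Polynomial learning guarantees** (§3.3). For any finite class containing an accurate model, the empirical minimizer needs $\mathrm{poly}(m,C/\varepsilon)$ samples times the logarithm of the class size, at fixed accuracy. A small accurate model exists whenever small networks can predict the bits of the optimal plan.
4. **A separation from potentials** (§3.4). No simulation-free selection rule for dual potentials has such a guarantee.

## 2. Background

We recall the EOT problem in §2.1, define simulation-free learning in §2.2, and describe the obstacle in existing solvers in §2.3.

### 2.1 Entropic Optimal Transport

Let $\Pi(p_0,p_1)$ be the set of couplings of $p_0$ and $p_1$. For a cost $c$ with values in $[0,C]$ and $\varepsilon>0$, the EOT plan $\pi^*$ minimizes

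$$
\mathbb E_\pi\, c+\varepsilon\,\mathrm{KL}(\pi\|p_0\otimes p_1)\quad\text{over }\pi\in\Pi(p_0,p_1). \tag{1}
$$

It is unique, and there are bounded potentials $\varphi,\psi$ such that (Nutz, 2021, Theorem 4.2)

$$
\frac{d\pi^*}{d(p_0\otimes p_1)}(x,y)=\exp\frac{\varphi(x)+\psi(y)-c(x,y)}{\varepsilon}. \tag{2}
$$

By (2), the excess of (1) at any coupling $\pi$ equals $\varepsilon\,\mathrm{KL}(\pi\|\pi^*)$.

Until Corollary 3.7, data points are strings $x,y\in\{0,1\}^m$. A vector in $\mathbb R^D$ with $r$ bits per coordinate has $m=Dr$. On couplings, (1) differs by a constant from

$$
F(\pi)=\mathbb E_\pi\,c-\varepsilon H_\pi(Y\mid X),
$$

and we put $F^*=F(\pi^*)$. We write $h$ for the binary entropy and $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.2 Computational EOT setup

> We observe $n$ i.i.d. samples from each of $p_0$ and $p_1$, without pairing. The goal is a sampler for $\pi^*(\cdot\mid x)$ that works at new points $x\sim p_0$.

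**Definition 2.1.** A training objective or selection rule is *simulation-free* if every input at which it evaluates a network is a function of the data and of external randomness alone.

Denoising score matching, flow matching and VarEOT satisfy this definition. It excludes MCMC, SDE rollouts and even a discriminator applied to a generated sample. Network outputs may be combined by known functions, such as the cost, but are never passed to a network.

### 2.3 Existing Weak Dual Formulation Solvers

The weak dual objective contains the logarithm of $Z(f,x)=\int e^{(f(y)-c(x,y))/\varepsilon}dy$.

**EgNOT and LightSB.** EgNOT (Mokrov et al., 2024) estimates the gradient of this term by MCMC. LightSB (Korotin et al., 2024) computes it exactly for Gaussian mixtures.

**VarEOT.** Dyachenko et al. (2026) linearize the logarithm with a learned normalizer $\xi$ and estimate $Z$ from Gaussian perturbations of $x$. The proof of their estimation bound has the factor $\exp(M_{\mathcal F}/\varepsilon+M_\Xi+R_0^2/2\varepsilon)$. Here $M_{\mathcal F},M_\Xi$ are clipping levels and $R_0$ is the radius of the source support.

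**Summary.** Inputs chosen without consulting the networks rarely form a pair that the plan would match. Our objective therefore never evaluates a network at such a pair.

## 3. Relay Entropic Optimal Transport

We derive the objective in §3.1, give the algorithm in §3.2, and state upper and lower bounds in §3.3 and §3.4. Appendix A contains the proofs.

### 3.1 New Primal Formulation of EOT

The marginal constraint says that drawing $y$ given $x$, and then discarding $x$, gives a sample of $p_1$. We discard $x$ one bit at a time. A source bit drawn *after* all of $y$ cannot influence $y$, and $m$ adjacent swaps in the sampling order move it there. Each swap involves only two noise variables. A network that is denied those two variables can list the four possible outcomes, and the loss can then read this list in both orders.

Fix an accuracy $\eta\in(0,\frac12]$ and set

$$
\Lambda=m+2+\log(1/\eta),\qquad \lambda=2(C+\varepsilon\Lambda).
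$$

Draw $x\sim p_0$, $y\sim p_1$ and $u_1,\dots,u_m,v\sim\mathrm{Unif}[0,1)$ independently. Let $u_{-j}$ denote $u$ without $u_j$. Define

$$
\mathrm{coin}(v,p)=\mathbf 1\{(v+\eta\zeta)\bmod 1<p\},
$$

with a fresh jitter $\zeta\sim\mathrm{Unif}[0,1]$ at each use. If $v$ is uniform and independent of $p$, this is a Bernoulli($p$) variable. The jitter serves only to smooth the loss. A *sharp* coin has $\zeta=0$.

A *model* $\theta$ consists of the following measurable maps, with any architecture.

**Generator.** Maps $g_j(x,u_{<j})\in[0,1]$ define a string $G$ by $G_j=\mathrm{coin}(u_j,g_j)$. Let $\pi_\theta$ be the law of $(x,G)$ and $\nu_\theta$ the law of $G$.

**Marginal predictors.** Maps $a_i(x_{<i})$ and $b_j(y_{<j})$, with values in $[0,1]$, estimate $a_i^*=p_0(x_i=1\mid x_{<i})$ and $b_j^*=p_1(y_j=1\mid y_{<j})$.

**Relays.** Each relay outputs two or four *labels* in $[0,1]^m$. Two *readouts*, In and Out, each select one label. The indices $i,j$ range over $1,\dots,m$.

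| Relay | Input | Output | In | Out |
|---|---|---|---|---|
| Source $S_i$ | $x_{<i},\,u$ | $z^0,z^1$ | $z^{x_i}$ | $z^{\mathrm{coin}(v,a_i)}$ |
| Swap $W_{ij}$ | $x_{<i},\,u_{-j}$ | four labels $z^{st}$ and a law $\beta$ of $(s,t)\in\{0,1\}^2$ | $z^{st}$, $s$ first | $z^{st}$, $t$ first |
| Target $T_j$ | $y_{<j},\,u_{>j}$ | $z^0,z^1$ | $z^{\mathrm{coin}(u_j,b_j)}$ | $z^{y_j}$ |

With the convention $0/0=0$, the two orders are

$$
\begin{aligned}
s\text{ first:}&\quad s=\mathrm{coin}(v,\beta(s{=}1)),&& t=\mathrm{coin}(u_j,\beta(t{=}1\mid s));\\
t\text{ first:}&\quad t=\mathrm{coin}(u_j,\beta(t{=}1)),&& s=\mathrm{coin}(v,\beta(s{=}1\mid t)).
\end{aligned}\tag{3}
$$

Number the $J=m^2+2m$ relays in the order

$$
S_m,W_{m1},\dots,W_{mm},\quad S_{m-1},W_{m-1,1},\dots,W_{m-1,m},\quad\dots,\quad S_1,W_{11},\dots,W_{1m},\quad T_1,\dots,T_m .
$$

Put $\mathrm{Out}_0=G$ and $\mathrm{In}_{J+1}=y$. The $(m+1)^2$ *handover errors* are $d_k=\|\mathrm{Out}_k-\mathrm{In}_{k+1}\|_\infty\in[0,1]$ for $0\le k\le J$. Define

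$$
M(\theta)=\sum_k\mathbb E\,d_k,\qquad R(\theta)=\sum_i\mathbb E(a_i-a_i^*)^2+\sum_j\mathbb E(b_j-b_j^*)^2,\qquad \mathcal P=M+R/\eta .
$$

**Theorem 3.1 (Certificate for the marginal constraint).** *Every model satisfies*

$$
\mathrm{TV}(\nu_\theta,p_1)\le M+\sqrt{2mR}\le\mathcal P+m\eta/2 .
$$

*With sharp coins, the plans $\pi_\theta$ of the models with $\mathcal P(\theta)=0$ are exactly the elements of $\Pi(p_0,p_1)$.*

A discriminator bounds total variation from below, so it must be maximized. The relays bound it from above, so they can be minimized jointly with the generator. With $k$ uniform on $\{0,\dots,J\}$, the **RelayEOT loss** is

$$
\ell(\theta)=c(x,G)-\varepsilon\sum_jh(g_j)+\lambda(m+1)^2d_k+\frac\lambda\eta\Big[\sum_i(a_i-x_i)^2+\sum_j(b_j-y_j)^2\Big]. \tag{4}
$$

Let $A(\theta)$ be the mean of the first two terms. The bracket has mean $R(\theta)$ plus a constant. Hence $\mathbb E\,\ell(\theta)$ differs by a constant from the *gap*

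$$
\Delta(\theta)=A(\theta)-F^*+\lambda\mathcal P(\theta).
$$

To keep the KL divergence finite, we output $\tilde\pi_\theta=(1-\eta)\pi_\theta+\eta\,p_0\otimes\mathrm{Unif}$.

**Theorem 3.2 (The gap controls the plan).** *Every model satisfies*

$$
\frac\varepsilon2\,d_H^2(\pi^*,\pi_\theta)+\frac\lambda2\,\mathcal P(\theta)\le\Delta(\theta)+\lambda m\eta, \tag{5}
$$

$$
\mathrm{KL}(\pi^*\|\tilde\pi_\theta)\le\frac{4\Lambda}{\varepsilon}\big(\Delta(\theta)+2\lambda m\eta\big). \tag{6}
$$

### 3.2 Algorithm

**Training.** Pair the two datasets by index, attach independent noise and an independent $k$ to each pair, and minimize the average of (4). One term requires the maps $g,a,b$ and at most two relays. Their inputs are masked copies of $(x,y,u)$, so they can all be evaluated in parallel, and Definition 2.1 holds. The generated string $G$ enters only the known cost and the distance $d_0$.

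Integrating out the jitter makes the loss continuous and piecewise smooth in the network outputs, so gradients can be used. The results hold whether the jitter is sampled or integrated.

**Inference.** Given $x$, draw $u$ and return $G$. With probability $\eta$, return a uniform string instead. The relays and marginal predictors are not used.

| Method | Simulation-free | Unrestricted networks | General cost | MCMC-free inference |
|---|---|---|---|---|
| EgNOT | no | yes | yes | no |
| LightSB | yes | no | no | yes |
| VarEOT | yes | yes | no | no |
| RelayEOT (quantized data) | yes | yes | yes | yes |

### 3.3 Finite Sample Learning Guarantees

Let $\Theta$ be any finite class of models, such as an architecture with finite-precision weights. Let $\hat\theta$ minimize the empirical loss over $\Theta$.

**Theorem 3.3 (Estimation error).** *If $n\ge\eta^{-2}\log(6|\Theta|/\delta)$, then with probability at least $1-\delta$,*

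$$
\Delta(\hat\theta)\le3\min_{\theta\in\Theta}\Delta(\theta)+124\,\lambda m^2\eta .
$$

This is useful only if a small class can have a small gap. We measure the required size against the networks one would fit if *paired* samples from the plan were available.

**Definition 3.4.** Let $(X,Y)\sim\pi$ and put $X_{m+1}=0$. For $0\le i\le m$ and $0\le j<m$, let $Q^\pi_{ij}$ be the conditional law of $(X_{i+1},Y_{j+1})$ given $(X_{\le i},Y_{\le j})$. A family $Q=(Q_{ij})$ of maps from such prefixes to laws on $\{0,1\}^2$ is an *$\eta$-accurate predictor of $\pi$* if

$$
\mathbb E_\pi\,\mathrm{TV}(Q_{ij},Q_{ij}^\pi)^2\le\eta^2\quad\text{for all }i,j.
$$

In statements about size, a network is a feedforward circuit of linear, ReLU and threshold units with $B$-bit fixed-point weights. Its size is its number of units and edges.

**Theorem 3.5 (Approximation error).** *Let $Q$ be an $\eta$-accurate predictor of $\pi\in\Pi(p_0,p_1)$. There is an explicit model $\theta_Q$ with*

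$$
\Delta(\theta_Q)\le F(\pi)-F^*+62\,\lambda m^3\eta .
$$

*If each $Q_{ij}$ is a network of size at most $w$, then $\theta_Q$ has total size $O(m^3w)$.*

Combining these bounds gives the main result.

**Theorem 3.6 (Polynomial sample complexity).** *Let $p_0,p_1$ be arbitrary laws on $\{0,1\}^m$, let $0\le c\le C$, and let $\varepsilon>0$. Suppose that the finite class $\Theta$ contains $\theta_Q$ for some $\eta$-accurate predictor $Q$ of $\pi^*$. If $n\ge\eta^{-2}\log(6|\Theta|/\delta)$, then with probability at least $1-\delta$,*

$$
\mathrm{KL}(\pi^*\|\tilde\pi_{\hat\theta})\le2500\,\Lambda\Big(\Lambda+\frac C\varepsilon\Big)m^3\eta,\qquad \mathrm{TV}(\nu_{\hat\theta},p_1)=O(m^3\eta).
$$

*If each $Q_{ij}$ has size at most $w$, one may take $\Theta$ to be all models of size $O(m^3w)$. Then $\log|\Theta|=O\big(m^3w(B+\log(mw))\big)$.*

Thus KL error $\gamma\in(0,1)$ is reached with $\eta$ of order $\gamma/(m^4(m+C/\varepsilon))$, up to logarithms, and

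$$
n=\tilde O\big(m^8(m+C/\varepsilon)^2\,\gamma^{-2}\log(|\Theta|/\delta)\big).
$$

The learner needs only the size bound $w$. It does not need $Q$ or any paired sample.

For continuous data in $[0,1]^D$, divide the cube into cells of side $2^{-r}$, where $r=\lceil\log_2(1/\eta)\rceil$, and put $m=Dr$. Train on the cell codes, using the cost between lower cell corners. Let $\hat\pi$ be the plan that samples a target cell from $\tilde\pi_{\hat\theta}$ and then a uniform point in that cell.

**Corollary 3.7 (Continuous data).** *Let $p_0,p_1$ be densities on $[0,1]^D$ and $c(x,y)=\frac12\|x-y\|^2$. Suppose that $\Theta$ contains $\theta_Q$ for an $\eta$-accurate predictor $Q$ of the quantization of $\pi^*$. For $n$ as in Theorem 3.6, with probability at least $1-\delta$,*

$$
\mathrm{KL}(\pi^*\|\hat\pi)\le O\big(\Lambda(\Lambda+D/\varepsilon)\,m^3\eta\big)+\mathrm{KL}(p_1\|p_1^{(r)}),
$$

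*where $p_1^{(r)}$ is $p_1$ averaged over each cell.*

The last term is at most $L\sqrt D\,\eta$ if $\log p_1$ is $L$-Lipschitz.

**Summary.** Every plan has accurate predictors of some finite size, given by lookup tables, so the method is universal on quantized data. Whenever polynomial size suffices, so do polynomially many unpaired samples. No mixing, density-ratio or log-concavity assumption is used.

**Relation to prior work.** Korotin et al. (2024) and Puchkin et al. (2025) prove KL bounds for objectives containing the exact partition function. The latter obtain nearly $1/n$ rates for a sufficiently mixing Ornstein–Uhlenbeck reference. Belomestny et al. (2026) bound a fixed-point residual, with constants that depend on a lower bound for the normalizer. Bounds for empirical EOT without a model class are exponential in $1/\varepsilon$ (Rigollet & Stromme, 2025) or have a power of $1/\varepsilon$ that grows with the intrinsic dimension (González-Sanz et al., 2026). We know of no earlier simulation-free objective for unrestricted networks with a guarantee polynomial in both the dimension and $1/\varepsilon$.

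### 3.4 A Lower Bound for Dual Potentials

A candidate pair $(\varphi,\psi)$ defines a plan with first marginal $p_0$ and conditionals

$$
\pi^\psi(dy\mid x)\propto e^{(\psi(y)-c(x,y))/\varepsilon}\,p_1(dy).
$$

In the instances below, $p_1$ equals a known constant on its support. The pair is then a known affine transform of the VarEOT variables $f=\psi+\varepsilon\log p_1$ and $\xi=-\varphi/\varepsilon-\frac D2\log(2\pi\varepsilon)$.

**Theorem 3.8.** *Fix $\varepsilon\in(0,\frac12]$ and the quadratic cost, and let $D=17d$ with $d$ sufficiently large. There is a random instance, consisting of densities $p_0,p_1$ on $[0,1]^D$ and candidates $(\varphi,\psi)$ and $(\varphi',\psi')$, that always satisfies*

$$
\mathrm{KL}(\pi^*\|\pi^\psi)\le2^{-d},\qquad \mathrm{TV}(\pi^*,\pi^{\psi'})\ge\tfrac12 .
$$

*Present the candidates in random order. Any simulation-free rule with $n$ samples per marginal, which reads the candidates and all their derivatives at $K$ points, selects $(\varphi,\psi)$ with probability at most $\frac12+(n^2+2K)2^{-d}$.*

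The points may depend on the entire dataset. Changing the loss, the clipping or the data-dependent proposal in VarEOT therefore cannot give a bound polynomial in $D$ and the logarithm of the class size. Corollary 3.7 gives such a bound for relay models on the same marginals, whose histogram error is zero for $r\ge4$.

## 4. Related Work

**Dual EOT.** Genevay et al. (2016) and Seguy et al. (2018) train two potentials on independent pairs. These objectives are simulation-free and fall under Theorem 3.8. Exponential barriers are also known for importance sampling (Chatterjee & Diaconis, 2018) and for noise-contrastive estimation with Gaussian noise (Lee et al., 2022).

**Primal solvers.** Direct map learning commonly enforces the marginals with discriminators; see Xu et al. (2026) for a recent example. Closer to our approach, Morel et al. (2023) lower the cost of a trained flow by rearranging its latent noise with a measure-preserving ODE. They integrate that ODE during training. Our swaps also rearrange noise, but are checked by local comparisons.

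**Consistency and autoregressive models.** The generator conditions on past noise, as in inverse autoregressive flows (Kingma et al., 2016). Definition 3.4 uses a subset of the conditionals learned by any-order models (Uria et al., 2014). Replacing a rollout by agreement between neighboring maps is the principle of consistency models and flow map matching (Song et al., 2023; Boffi et al., 2024). The relay chain is a hybrid argument in the sense of Yao (1982). The new step is to use changes of sampling order to certify an unpaired marginal constraint without composing networks.

## 5. Discussion

**Potential impact.** Simulation-free training, a single minimization, unrestricted networks and polynomial sample complexity are compatible for EOT. Theorem 3.1 does not involve the cost or the entropy, so the same penalty is available for other problems posed over couplings.

**Limitations.** We give no optimization guarantee and report no experiments. The powers of $m$ are large and have not been optimized. As with consistency models, a single network must be able to represent a multi-step sampler. Our size bound is in terms of the bit conditionals of the plan, and we do not claim that small potentials imply small predictors. Theorem 3.8 concerns selection among endpoint potentials, and its candidates have exponentially long descriptions.

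## A. Proofs

We use the standard facts that $d_H$ is a metric, $d_H^2\le\mathrm{KL}$ and $d_H^2\le2\,\mathrm{TV}$. The first lemma is also standard.

**Lemma A.1.**

*(a) Laws on $\{0,1\}^m$ at total variation distance $t$ have entropies within $h(t)+t\log(2^m-1)$ of each other. Moreover, $h(t)\le t\log(1/\eta)+2\eta$.*

*(b) If probability measures satisfy $P\le VP'$, then $\mathrm{KL}(P\|P')\le(2+\log V)\,d_H^2(P,P')$.*

*Proof.* (a) Apply Fano's inequality to a maximal coupling. Gibbs' inequality gives $h(t)\le-t\log\eta-(1-t)\log(1-\eta)$, and $-\log(1-\eta)\le2\eta$.

(b) Put $z=\sqrt{dP/dP'}$ and integrate against $P'$ the inequality

$$
2z^2\log z-z^2+1\le(2+2\log^+z)(z-1)^2 .
$$

For $z\ge1$ it follows from $\log z\le(z-1/z)/2$. For $z\le1$ it follows from $\log z\le-(1-z)-(1-z)^2/2$. ∎

**Lemma A.2.** *Apply one of the orders in (3), with sharp coins and common noise, to two laws $\beta,\beta'$. The outcomes differ with probability at most $3\,\mathrm{TV}(\beta,\beta')$.*

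*Proof.* By symmetry, take $s$ first. The values of $s$ differ with probability at most $\mathrm{TV}(\beta,\beta')$. Fix $s$, and let $q=\beta'(t{=}1\mid s)$ and $e=\beta-\beta'$. The probability that both draws give this $s$ but different values of $t$ is at most

$$
\beta(s)\,|\beta(t{=}1\mid s)-q|=|(1-q)\,e(s,1)-q\,e(s,0)|\le|e(s,1)|+|e(s,0)| .
$$

Summing over $s$ gives $2\,\mathrm{TV}(\beta,\beta')$. ∎

### A.1 Proof of Theorem 3.1

**The inequality.** Let $\mathsf W$ be the 1-Wasserstein distance for $\|\cdot\|_\infty$ on $[0,1]^m$, applied to the laws of readouts. It is at most TV, and it equals TV for laws on $\{0,1\}^m$. Condition on the input of a relay, which fixes its output.

- For $W_{ij}$, the pair $(v,u_j)$ is independent of the input. Both orders in (3) select $(s,t)$ with law $\beta$, so $\mathsf W(\mathrm{In},\mathrm{Out})=0$.
- For $S_i$, In selects $z^1$ with probability $a_i^*$ and Out selects it with probability $a_i$. Hence $\mathsf W(\mathrm{In},\mathrm{Out})\le\mathbb E|a_i-a_i^*|$.
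- For $T_j$, the same argument gives the bound $\mathbb E|b_j-b_j^*|$.

Also $\mathsf W(\mathrm{Out}_k,\mathrm{In}_{k+1})\le\mathbb E\,d_k$. The triangle inequality along the chain gives

$$
\mathrm{TV}(\nu_\theta,p_1)\le M+\sum_i\mathbb E|a_i-a_i^*|+\sum_j\mathbb E|b_j-b_j^*|\le M+\sqrt{2mR}.
$$

Finally, $\sqrt{2mR}\le R/\eta+m\eta/2$. The argument also covers sharp coins, so $\mathcal P=0$ implies $\pi_\theta\in\Pi(p_0,p_1)$.

**Construction of $\theta_Q$.** Let $Q$ be a family of maps as in Definition 3.4, and write $(s,t)$ for the predicted pair. For prefixes $x'\in\{0,1\}^i$ and $y'\in\{0,1\}^j$, let $\mathrm{Fill}(x',y')$ extend $y'$ to length $m$ by

$$
y'_l=\mathbf 1\{u_l<Q_{i,l-1}(t{=}1\mid x',y'_{<l})\},\qquad l=j+1,\dots,m.
$$

This uses only $u_{>j}$. Let $\mathrm{Pre}_j(x')$ be the first $j$ bits of $\mathrm{Fill}(x',\emptyset)$, which use only $u_{\le j}$. Writing concatenation as juxtaposition, define:

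- $a_i=Q_{i-1,0}(s{=}1\mid x_{<i})$ and $b_j=Q_{0,j-1}(t{=}1\mid y_{<j})$;
- $g_j=Q_{m,j-1}(t{=}1\mid x,\mathrm{Pre}_{j-1}(x))$;
- for $S_i$: $z^s=\mathrm{Fill}(x_{<i}s,\emptyset)$;
- for $W_{ij}$, with $y'=\mathrm{Pre}_{j-1}(x_{<i})$: $\beta=Q_{i-1,j-1}(\cdot\mid x_{<i},y')$ and $z^{st}=\mathrm{Fill}(x_{<i}s,y't)$;
- for $T_j$: $z^t=\mathrm{Fill}(\emptyset,y_{<j}t)$.

Each map uses only its permitted inputs.

**Every coupling is represented.** Let $\pi\in\Pi(p_0,p_1)$, and take $Q=Q^\pi$ with sharp coins. Almost surely, every pair of prefixes reached by a readout has positive probability under $\pi$. We have $R=0$ and $G=\mathrm{Fill}(x,\emptyset)$. The chain rule gives $\pi_\theta=\pi$ and $A(\theta)=F(\pi)$.

For $1\le i\le m$ and $0\le j\le m$, put

$$
s_{ij}=\mathbf 1\{v<\pi(X_i=1\mid x_{<i},\mathrm{Pre}_j(x_{<i}))\},\qquad Y^{ij}=\mathrm{Fill}\big(x_{<i}s_{ij},\mathrm{Pre}_j(x_{<i})\big).
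$$

This is the string obtained when source bit $i$ is drawn just after target bit $j$. By (3) and the chain rule for $\pi$, the readouts are:

| Relay | In | Out |
|---|---|---|
| $S_i$ | $\mathrm{Fill}(x_{\le i},\emptyset)$ | $Y^{i0}$ |
| $W_{ij}$ | $Y^{i,j-1}$ | $Y^{ij}$ |
| $T_j$ | $\mathrm{Fill}(\emptyset,y_{<j})$ | $\mathrm{Fill}(\emptyset,y_{\le j})$ |

Since $Y^{im}=\mathrm{Fill}(x_{<i},\emptyset)$ and $\mathrm{Fill}(\emptyset,y)=y$, every handover error vanishes. ∎

### A.2 Proof of Theorem 3.2

Write $\pi=\pi_\theta$, $\nu=\nu_\theta$ and $t=\mathrm{TV}(\nu,p_1)$.

The prefix $G_{<j}$ is determined by $x$, $u_{<j}$ and the earlier jitters. Given these variables, $G_j$ is Bernoulli($g_j$). Conditioning reduces entropy, so $H(G\mid x)\ge\sum_j\mathbb E\,h(g_j)$. Hence $F(\pi)\le A(\theta)$.

Extend the potential in (2) to all strings by

$$
\psi(y)=-\varepsilon\log\sum_xp_0(x)\,e^{(\varphi(x)-c(x,y))/\varepsilon}.
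$$

Its oscillation is at most $C$. The function $\kappa(x\mid y)=p_0(x)e^{(\varphi(x)+\psi(y)-c(x,y))/\varepsilon}$ is a probability kernel, and $\pi^*=p_1\kappa$. Since $\pi$ has first marginal $p_0$,

$$
\varepsilon\,\mathrm{KL}(\pi\|\nu\kappa)=F(\pi)+\varepsilon H(\nu)-\mathbb E_{p_0}\varphi-\mathbb E_\nu\psi .
$$

The same expression vanishes for $\pi^*$. Subtracting it and using Lemma A.1(a),

$$
\varepsilon\,\mathrm{KL}(\pi\|\nu\kappa)\le A(\theta)-F^*+\big(C+\varepsilon(\Lambda-2)\big)t+2\varepsilon\eta .
$$

The triangle inequality through $\nu\kappa$ gives $d_H^2(\pi,\pi^*)\le2\,\mathrm{KL}(\pi\|\nu\kappa)+4t$. Therefore

$$
\frac\varepsilon2\,d_H^2(\pi,\pi^*)\le A(\theta)-F^*+\frac\lambda2\,t+2\varepsilon\eta .
$$

Insert $t\le\mathcal P+m\eta/2$, add $\lambda\mathcal P/2$ to both sides, and use $\lambda\ge6\varepsilon$. This proves (5).

Every plan $\pi'$ with first marginal $p_0$ satisfies $\pi'\le(2^m/\eta)\tilde\pi_\theta$. Also $d_H^2(\pi_\theta,\tilde\pi_\theta)\le2\eta$. Lemma A.1(b) yields

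$$
\mathrm{KL}(\pi'\|\tilde\pi_\theta)\le\Lambda\big(2d_H^2(\pi',\pi_\theta)+4\eta\big). \tag{7}
$$

Taking $\pi'=\pi^*$ and using (5) proves (6). ∎

### A.3 Proof of Theorem 3.3

Subtract from the bracket in (4) its value at $(a^*,b^*)$. This does not change the empirical minimizer. The loss becomes $Z_0+\lambda Z_1+\lambda Z_2/\eta$, where:

- $Z_0\in[-\varepsilon m,C]$ has mean $A$.
- $Z_1\in[0,4m^2]$ has mean $M$ and variance at most $4m^2M$.
- $Z_2\in[-2m,2m]$ has mean $R$ and variance at most $8mR$.

The last variance bound follows from $|(a_i-x_i)^2-(a_i^*-x_i)^2|\le2|a_i-a_i^*|$, its analogue for $b_j$, and Cauchy–Schwarz.

Put $L=\log(6|\Theta|/\delta)\le n\eta^2$. Suppose a variable has mean $\mu\ge0$, variance at most $U\mu$ and deviations at most $U$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ its empirical mean differs from $\mu$ by at most

$$
\sqrt{2U\mu L/n}+\tfrac23UL/n\le\mu/4+3U\eta^2 .
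$$

Apply this to $Z_1$ with $U=4m^2$ and to $Z_2$ with $U=8m$. Hoeffding's inequality bounds the error for $Z_0$ by $\lambda\eta/2$ at the same confidence.

Let $\hat\Delta$ be the empirical mean of the shifted loss minus $F^*$. By a union bound, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies

$$
|\hat\Delta-\Delta|\le\frac\lambda4\mathcal P+\lambda\Big(12m^2\eta^2+24m\eta+\frac\eta2\Big)\le\frac\Delta2+31\lambda m^2\eta .
$$

The second inequality uses (5) and $\eta\le\frac12$. For every $\theta\in\Theta$ we conclude that

$$
\tfrac12\Delta(\hat\theta)-31\lambda m^2\eta\le\hat\Delta(\hat\theta)\le\hat\Delta(\theta)\le\tfrac32\Delta(\theta)+31\lambda m^2\eta .
$$

Rearranging proves the theorem. ∎

### A.4 Proof of Theorem 3.5

Use the model $\theta_Q$ from §A.1. We compare it, on the same data and noise, with the *exact model*, which uses $Q^\pi$ and sharp coins.

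**Readouts.** A coin differs from its sharp version with probability at most $2\eta$. A readout, or $G$, uses at most $m+1$ coins. Making them sharp therefore changes it with probability at most $2(m+1)\eta$.

With sharp coins, each readout is computed from a data prefix by steps that use fresh noise. There are either at most $m+1$ single-bit steps, or $m-1$ single-bit steps and one two-bit step (3). In the exact model, the pair of prefixes before each step has its law under $\pi$.

Consequently, a given single-bit step is the first at which the two models disagree with probability at most $\max_{i,j}\mathbb E_\pi\mathrm{TV}(Q_{ij},Q_{ij}^\pi)\le\eta$. For the two-bit step, Lemma A.2 gives $3\eta$. Each readout, and $G$, thus differs from its exact version with probability at most

$$
2(m+1)\eta+(m+2)\eta\le7m\eta .
$$

**Penalty.** The exact handover errors vanish, so $M\le14m\eta(m+1)^2\le56m^3\eta$. Accuracy of $Q$ gives $R\le2m\eta^2$.

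**Cost and entropy.** The mean cost exceeds $\mathbb E_\pi c$ by at most $7Cm\eta$. The prefixes used inside $g_j$ in the two models differ with probability at most $m\eta$. When they agree, apply Lemma A.1(a) to the two Bernoulli laws. This shows that $\mathbb E\,h(g_j)$ changes by at most

$$
m\eta+\eta\log(1/\eta)+2\eta=\Lambda\eta .
$$

Hence $A(\theta_Q)\le F(\pi)+(7C+\varepsilon\Lambda)m\eta\le F(\pi)+4\lambda m\eta$. Adding $\lambda\mathcal P\le\lambda(56m^3+2m)\eta$ proves the bound.

**Size.** The model has $O(m^2)$ maps. Each consists of $O(m)$ copies of networks $Q_{ij}$ and $O(m)$ further sums, thresholds and output units. ∎

### A.5 Proofs of Theorem 3.6 and Corollary 3.7

**Theorem 3.6.** Theorems 3.3 and 3.5, with $\pi=\pi^*$, give $\Delta(\hat\theta)\le310\lambda m^3\eta$. Inequality (6) then gives the KL bound, since $4\cdot312\cdot2\le2500$. The TV bound follows from (5) and Theorem 3.1. A model of size $S$ is described by $O(S(B+\log(mS)))$ bits, which bounds $\log|\Theta|$. ∎

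**Corollary 3.7.** Here $C=D/2$, and quantization changes the cost by at most $D2^{-r}\le D\eta$. Let $\bar\pi$ be the quantization of $\pi^*$, and let $\pi^\square$ be the EOT plan of the quantized problem.

Lift $\pi^\square$ to a coupling $\pi^\uparrow$ by drawing from $p_0$ and $p_1$ independently within the selected cells. It has the form (2) for the quantized cost, so it is optimal for that cost. Optimality of $\pi^*$ for the original cost and the identity following (2) give

$$
\varepsilon\,\mathrm{KL}(\pi^*\|\pi^\uparrow)\le2D\eta .
$$

By the chain rule, $\mathrm{KL}(\pi^*\|\pi^\uparrow)=\mathrm{KL}(\bar\pi\|\pi^\square)+E$. Here $E\ge0$ is the mean divergence of $\pi^*$ from $p_0\otimes p_1$, both conditioned on the pair of cells. Each of the two terms is at most $2D\eta/\varepsilon$.

In the quantized problem we thus have $F(\bar\pi)-F^*\le2D\eta\le2\lambda\eta$. Theorems 3.3 and 3.5, applied to $\bar\pi$, give $\Delta(\hat\theta)=O(\lambda m^3\eta)$. By (5) and the triangle inequality through $\pi^\square$,

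$$
d_H^2(\bar\pi,\pi_{\hat\theta})=O(\lambda m^3\eta/\varepsilon).
$$

Apply (7) to $\bar\pi$ and conclude with the chain rule

$$
\mathrm{KL}(\pi^*\|\hat\pi)=\mathrm{KL}(\bar\pi\|\tilde\pi_{\hat\theta})+E+\mathrm{KL}(p_1\|p_1^{(r)}).
$$

This proves the corollary. ∎

### A.6 Proof of Theorem 3.8

**Instance.** Choose $N=2^d$ words $w_k\in\{0,1\}^{16d}$ at pairwise Hamming distance at least $4d$. A greedy choice works, because a ball of radius $4d$ has relative volume at most $e^{-2d}$. Draw all $\sigma_k,\tau_k\in\{0,1\}^d$ independently and uniformly. Define the cubes

$$
X_k=\tfrac{15}{16}(w_k,\sigma_k)+[0,\tfrac1{16}]^D,\qquad Y_k=\tfrac{15}{16}(w_k,\tau_k)+[0,\tfrac1{16}]^D .
$$

Let $p_0$ and $p_1$ be uniform on $\bigcup_kX_k$ and $\bigcup_kY_k$.

Let $\varphi^\circ,\psi^\circ$ be EOT potentials between two copies of $\mathrm{Unif}[0,\frac1{16}]$, normalized by $\sup\psi^\circ=0$. The cost there is at most $1/512$. The marginal equations for (2) give $\psi^\circ\ge-1/512$ and $\varphi^\circ\le1/256$.

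For $e=\frac{15}{16}(0,\sigma-\tau)$ and local coordinates $s,t\in[0,\frac1{16}]^D$, put

$$
\varphi_{\sigma\tau}(s)=\sum_l\varphi^\circ(s_l)+\langle e,s\rangle+\tfrac12\|e\|^2,\qquad \psi_{\sigma\tau}(t)=\sum_l\psi^\circ(t_l)-\langle e,t\rangle .
$$

Expanding $\frac12\|e+s-t\|^2$ shows that these are EOT potentials for one pair of cubes with offset $e$. With a bar denoting the bitwise complement, define the candidates by

$$
\begin{aligned}
\varphi&=\varphi_{\sigma_k\tau_k}+\varepsilon\log N,&\varphi'&=\varphi_{\sigma_k\bar\tau_k}+\varepsilon\log N&&\text{on }X_k,\\
\psi&=\psi_{\sigma_k\tau_k},&\psi'&=\psi_{\bar\sigma_k\tau_k}&&\text{on }Y_k .
\end{aligned}
$$

Off the supports, set $\varphi=\varphi'=0$ and $\psi=\psi'=-\infty$.

**The first candidate is accurate.** On $X_k\times Y_l$ with $k\ne l$,

$$
c\ge2d\,(7/8)^2\ge1.5d,\qquad \varphi+\psi-\varepsilon\log N\le\Big(\frac{17}{256}+\frac18+\frac12\Big)d\le0.7d .
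$$

For $x\in X_k$, let $Z(x)=\int e^{(\varphi+\psi-c)/\varepsilon}dp_1$. The cube $Y_k$ contributes $1$. The others contribute at most $Ne^{-0.8d/\varepsilon}\le2^{-d}$ in total.

Let $\pi^\circ\in\Pi(p_0,p_1)$ be the average of the EOT plans on the blocks $X_k\times Y_k$. Its objective (1) equals $\mathbb E_{p_0}\varphi+\mathbb E_{p_1}\psi$. Optimality of $\pi^*$ gives

$$
\varepsilon\,\mathrm{KL}(\pi^*\|\pi^\psi)=\mathbb E_{\pi^*}c+\varepsilon\,\mathrm{KL}(\pi^*\|p_0\otimes p_1)-\mathbb E_{p_0}\varphi-\mathbb E_{p_1}\psi+\varepsilon\,\mathbb E_{p_0}\log Z\le\varepsilon2^{-d}.
$$

Also $\mathrm{TV}(\pi^\psi,\pi^\circ)\le2^{-d}$. By Pinsker's inequality, $\mathrm{TV}(\pi^*,\pi^\circ)\le2^{1-d/2}$.

**The second candidate is inaccurate.** Each block plan is a product over coordinates. Replacing $\psi$ by $\psi'$ tilts the conditional law in each of the last $d$ coordinates by $\exp(\pm15t_l/(16\varepsilon))$. On $X_k\times Y_k$, the measure $\pi^{\psi'}$ is at most $1/N$ times this tilted block plan.

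In each tilted coordinate, the Hellinger affinity with the original law is at most a constant $\rho(\varepsilon)<1$. Thus $\mathrm{TV}(\pi^\circ,\pi^{\psi'})\ge1-\rho(\varepsilon)^d$. It follows that $\mathrm{TV}(\pi^*,\pi^{\psi'})\ge\frac12$ for large $d$.

**The candidates are indistinguishable.** Give the rule both candidates on the entire $\ell_\infty$-ball of radius $1/16$ around each query. Call $X_k$ *seen* if it contains a source sample, and $Y_k$ *seen* if it contains a target sample. Except with probability $n^2/N$, no index has both cubes seen.

Condition on such samples and on the randomness of the rule. The queries are now fixed. The strings $\sigma_k$ or $\tau_k$ of the unseen cubes remain independent and uniform. A ball meets at most one of the $2^D$ possible cube positions. Hence some ball meets an unseen cube with probability at most $2K2^{-d}$.

Outside that event, the answers coincide with idealized answers that use the off-support values on all unseen cubes. Complementing the strings of all unseen cubes preserves their conditional law and exchanges the idealized answers of the two candidates. Given idealized answers, the rule therefore succeeds with probability exactly $\frac12$. Adding the two exceptional probabilities proves the theorem. ∎
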